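\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}_1}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fl}{\operatorname{flat}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rend}{\hfill$\Diamond$}

\begin{document}

\title{Qualitative robustness of Dirichlet mixtures of normals, and its failure in higher dimensions}
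\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The posterior of a Dirichlet location--scale mixture of normals on $\R^d$ is examined for qualitative robustness. If the covariance matrices have bounded condition number, then under mild support and moment conditions on the base measure it is robust and weakly consistent at every distribution. For the usual normal--Wishart base measures this holds only when $d=1$. For these an index of flatness of the data distribution is introduced, and the posterior is shown to be robust where the index is below one and not robust where it is above one. In particular, for $d\ge2$ it is robust at no distribution with a density. If the density is bounded and compactly supported, rounding one coordinate to a grid of width $h_n$ makes this posterior inconsistent when $nh_n^3\to\infty$ and preserves weak consistency when $nh_n^3\to0$.
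\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Theta$ be the set of pairs $\theta=(\xi,\Lambda)$ of a vector $\xi\in\R^d$ and a positive definite $d\times d$ matrix $\Lambda$. Let $\Nor_\theta$ be the normal law with mean $\xi$ and covariance $\Sigma=\Lambda^{-1}$, and let $\varphi_\theta$ be its density. For a probability measure $G$ on $\Theta$, put $P_G:=\int\Nor_\theta\,G(d\theta)$ and $p_G:=\int\varphi_\theta\,G(d\theta)$. Give $G$ the Dirichlet prior $\mathrm{DP}(aH)$, where the number $a>0$ and the probability measure $H$ on $\Theta$ are fixed. We always assume
\begin{equation}\label{moments}
 \int\|\Lambda\|^q\,dH<\infty\quad\mbox{for all }q>0 .
\end{equation}
Then Bayes' formula defines the posterior law $\widehat T_n(x)$ of $P_G$ for every data set $x=(x_1,\ldots,x_n)$, with or without ties. We regard $\widehat T_n$ as a point estimator with values in $\M(\M(\R^d))$. Here $\M(\cdot)$ is the space of Borel probability measures with the Prohorov metric $\rho_{\rm P}$. We write $\pr^\mu:=\mu^{\otimes\N}$ and $\widehat\mu_n:=\frac1n\sum_{i\le n}\delta_{x_i}$.

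\begin{definition}\label{def:rob}
Let $\mu\in\M(\R^d)$.

(i) The posterior is called robust at $\mu$ if to each $\varepsilon>0$ there corresponds a $\delta>0$ such that $\rho_{\rm P}(\mu,\nu)\le\delta$ implies
$\rho_{\rm P}(\pr^\mu\circ\widehat T_n^{-1},\pr^\nu\circ\widehat T_n^{-1})\le\varepsilon$
for all $n$. It is called asymptotically robust at $\mu$ if this is only required for $n\ge n_0(\varepsilon)$.

(ii) It is called consistent at $\mu$ if $\widehat T_n\to\delta_\mu$ in $\pr^\mu$-probability.

(iii) It is called stable at $\mu$ if $\widehat T_n(x)\to\delta_\mu$ along every sequence of data sets whose sizes tend to infinity and whose empirical measures converge weakly to $\mu$.
\end{definition}

Part (i) is Hampel's notion \cite{Hampel}, in the generality given to it by Cuevas \cite{Cuevas} and Z\"ahle \cite{Zaehle}. The Prohorov metric allows for a few gross errors and for small errors, such as rounding, in all observations. The criteria in \cite{Zaehle} reduce asymptotic robustness to continuity and a locally uniform form of consistency. They are applied there to plug-in, Cram\'er--Rao efficient and Yule--Walker estimators. For a nonparametric posterior this uniformity is the whole difficulty, because every weak neighborhood contains laws that are singular to all members of the model. This paper addresses the question for the prior above, which goes back to \cite{Lo,EW} and is the standard one in Bayesian density estimation.

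On the one hand, the answer is positive in dimension one and, more generally, for kernels with bounded condition number. If $H$ allows arbitrarily narrow kernels at all locations, the posterior is then stable and robust at \emph{every} law on $\R^d$. The consistency theorems for normal mixtures in \cite{GGR,Tokdar,CDB,KL26} concern i.i.d.\ data from a density in the Kullback--Leibler support of the prior. They reach stronger topologies, but they do not cover singular laws or perturbed data.

On the other hand, the answer is negative for the usual multivariate prior, under which $\Lambda$ has a Wishart law. For $d\ge2$ this posterior is not robust at any law with a density, and it is inconsistent at the uniform law on a line segment. We locate the boundary between robustness and non-robustness, apart from a critical case, in terms of the geometry of $\mu$. The relevant condition is the one used by Oberlin \cite{Oberlin} to define affine dimension. We also show that, for bounded densities with bounded support, the critical order of rounding errors is $n^{-1/3}$.

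Earlier negative results are of a different kind. Owhadi and Scovel \cite{OS} obtain non-robustness by perturbing the prior, which is fixed here. The inconsistencies in \cite{DF,Linero} come from an additional location or concentration parameter. That of \cite{MH} concerns the number of components and not the distribution of the data. In \cite{FS} rounded data can make the posterior improper, which (\ref{moments}) excludes. Closest in method are \cite{MH}, where posterior weights of neighboring partitions are compared, and \cite{Rajkowski}, where the most probable partition is studied for a fixed kernel covariance.

Section \ref{sec:criteria} states the results, Section \ref{sec:examples} applies them to some particular laws, and Section \ref{sec:proofs} contains the proofs. Two remarks come first.

\begin{remark}\label{rem:stable}
Stability at $\mu$ implies almost sure convergence $\widehat T_n\to\delta_\mu$ for every stationary ergodic sequence with marginal $\mu$. It also implies robustness at $\mu$. Indeed, if $\mu_j\to\mu$ and $n_j\to\infty$, then $\widehat\mu_{n_j}\to\mu$ in $\pr^{\mu_j}$-probability by Chebyshev's inequality. Hence $\widehat T_{n_j}\to\delta_\mu$ in $\pr^{\mu_j}$-probability, which gives asymptotic robustness. For fixed $n$ the map $x\mapsto\widehat T_n(x)$ is continuous by (\ref{moments}) and dominated convergence. Therefore $\nu\mapsto\pr^\nu\circ\widehat T_n^{-1}$ is continuous, as in the finite-sample criterion of \cite[Section 2]{Zaehle}.\rend
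\end{remark}

\begin{remark}
Consistency always refers to the weak topology. Hyperpriors on $a$ or $H$ are not treated. The critical cases $\fl(\mu)=1$ in Theorem \ref{thm:main} and $nh_n^3\asymp1$ in Theorem \ref{thm:round} are left open.\rend
\end{remark}

\section{Criteria for robustness and for its failure}\label{sec:criteria}

We begin with kernels that cannot become arbitrarily eccentric. For $d=1$ the next theorem applies to every $H$ with full support that satisfies (\ref{moments}).

\begin{theorem}\label{thm:iso}
Assume (\ref{moments}) and the following two conditions:
\begin{itemize}
\item[(a)] The condition number $\|\Lambda\|\,\|\Lambda^{-1}\|$ is bounded on $\supp H$.
\item[(b)] There are matrices $\Lambda_j$ with $\|\Lambda_j\|\to\infty$ and $\R^d\times\{\Lambda_j\}\subset\supp H$.
\end{itemize}
Then the posterior is stable, and hence robust and consistent, at every $\mu\in\M(\R^d)$.
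\end{theorem}

For $d\ge2$ the base measures in common use violate (a). They belong to the following class, where $\preceq$ is the order of symmetric matrices.

\begin{definition}\label{def:W}
The base measure $H$ is of Wishart type if $\xi$ has a continuous, strictly positive density and, given $\xi$, the matrix $\Lambda$ has a density proportional to
$$
 (\det\Lambda)^{(\kappa-d-1)/2}\exp\big(-\tr(\Psi(\xi)\Lambda)/2\big).
$$
Here $\kappa>d-1$, and $\Psi$ is continuous with $\Psi(\xi)\succeq\psi I$ for some constant $\psi>0$.
\end{definition}

The product of a normal and a Wishart law has constant $\Psi$. The conjugate normal--Wishart law has $\Psi(\xi)=\Psi_0+c(\xi-\xi_0)(\xi-\xi_0)^\top$. Condition (\ref{moments}) holds for every $H$ of Wishart type.

A \emph{$k$-flat} is an affine subspace of dimension $k$, and $B_R$ is the closed ball of radius $R$ about the origin. For $1\le k\le d$, $0<s\le1$ and $M\ge1$, let $\F(k,s,M)$ be the set of $\nu\in\M(\R^d)$ for which there is a $k$-flat $F$ with $\nu(F\cap B_M)=1$ and
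\begin{equation}\label{oberlin}
 \nu(E)\le M\vol_k(E)^s\quad\mbox{for all solid $k$-dimensional ellipsoids }E\subset F .
\end{equation}
This set is weakly compact: along a subsequence both the measures and the flats converge, and (\ref{oberlin}) passes to the limit by the Portmanteau theorem. Its closed convex hull $\overline{\rm co}\,\F(k,s,M)$ is compact too. Put
$$
 \beta_k:=\frac{d-k}{2},\qquad s_k:=\frac1{1+\beta_k}=\frac{2}{d-k+2},\qquad 0\le k\le d .
$$

\begin{definition}\label{def:flat}
A law $\mu$ has a $(k,s)$-flat part if $\mu\ge\tau\lambda$ for some $\tau>0$, $M\ge1$ and $\lambda\in\overline{\rm co}\,\F(k,s,M)$. Its index of flatness is
$$
 \fl(\mu):=\sup\{s/s_k:\ 1\le k\le d-1,\ \mu\mbox{ has a $(k,s)$-flat part}\},\qquad\sup\emptyset:=0 .
$$
\end{definition}

The following theorem is the main result. The threshold does not depend on any of the constants in the prior.

\begin{theorem}\label{thm:main}
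Let $H$ be of Wishart type and $\mu\in\M(\R^d)$.
\begin{itemize}
\item[(i)] If $\fl(\mu)<1$, the posterior is stable, and hence robust and consistent, at $\mu$.
\item[(ii)] If $\fl(\mu)>1$, the posterior is not asymptotically robust at $\mu$.
\item[(iii)] If $\mu$ itself belongs to some $\F(k,s,M)$ with $k\le d-1$ and $s>s_k$, the posterior is not consistent at $\mu$.
\end{itemize}
\end{theorem}

\begin{remark}
The exponent $s_k$ has a simple heuristic explanation. Under a Wishart law, a cluster of $m$ observations in a $k$-flat can afford a kernel of thickness $m^{-1/2}$ in each of the $d-k$ normal directions. Suppose that a fraction $p$ of the cluster, lying in an ellipsoid of relative volume $v$, is split off. The posterior weight changes by a factor of about $p^{1+\beta_k}/v$ for each observation moved. So splitting pays only if $p$ exceeds $v^{s_k}$. When it does not pay, wide normal kernels persist even though they do not fit the data.\rend
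\end{remark}

The last theorem says how large the errors in the data must be for this to happen.

\begin{theorem}\label{thm:round}
Let $d\ge2$ and let $H$ be of Wishart type. Let $Y_1,Y_2,\ldots$ be i.i.d.\ according to a law $\mu$ with bounded support and bounded density, and let $0<h_n\le1$.
\begin{itemize}
\item[(i)] Assume $nh_n^3\to\infty$. Let $X_1,\ldots,X_n$ arise from $Y_1,\ldots,Y_n$ by rounding the first coordinate to the nearest multiple of $h_n$. Then for every $R>0$ there is a $\gamma>0$, not depending on $(h_n)$, such that
$$
 \widehat T_n(X)\big[\{P:\ P(\R^d\setminus B_R)\ge\gamma\}\big]\longrightarrow1\quad\mbox{in probability.}
$$
In particular, the posterior approaches neither $\mu$ nor the law of the rounded data.
\item[(ii)] Assume $nh_n^3\to0$. Let $X_1,\ldots,X_n$ be any random vectors with $|X_i-Y_i|\le h_n$ for all $i$. Then $\widehat T_n(X)\to\delta_\mu$ in probability.
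\end{itemize}
\end{theorem}

\section{Examples}\label{sec:examples}

Throughout this section $H$ is of Wishart type.

\subsection{Laws with a density}\label{sec:dens}

Let $d\ge2$ and suppose that $\mu$ has a nonzero absolutely continuous part. Then $\mu$ dominates a multiple of Lebesgue measure on a bounded Borel set $D$ of positive volume. After shrinking $D$, each line parallel to the first axis either misses $D$ or meets it in a set of length at least some $c>0$. The uniform laws on these sections all lie in one set $\F(1,1,M)$. By Fubini's theorem the uniform law on $D$ is a mixture of them. Hence $\fl(\mu)=(d+1)/2$, and we obtain the following dichotomy.

\begin{corollary}
For $d=1$ the posterior is robust at every law. For $d\ge2$ it is not asymptotically robust at any law with a nonzero absolutely continuous part.
\end{corollary}

So for $d\ge2$ robustness fails at every member $P_G$ of the model itself. By Theorem \ref{thm:iso} it is restored everywhere by conditioning $H$ on $\{\|\Lambda\|\,\|\Lambda^{-1}\|<L\}$, for any $L>1$.

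\subsection{Laws of small dimension}\label{sec:small}

Every $\lambda\in\overline{\rm co}\,\F(k,s,M)$ gives mass $O(r^{ks})$ to balls of radius $r$. So if $\mu$ is carried by a set of Hausdorff dimension $D$, the mass distribution principle yields $\fl(\mu)\le D(d+1)/2$. The posterior is therefore stable at $\mu$ if $D<2/(d+1)$, and in particular at every discrete law.

The middle-thirds Cantor law on a segment belongs to some $\F(1,D,M)$ with $D=\log2/\log3$, so its index equals $D(d+1)/2$. At this law the posterior is robust and consistent for $d\le2$, and neither for $d\ge3$.

\subsection{The uniform law on a circle}

Let $\mu$ be uniform on a circle in $\R^d$, $d\ge3$. A set of measure $p$ contains three points of the circle at mutual distances at least $cp$. They span a triangle of area at least $c'p^3$. Hence $\mu\in\F(2,1/3,M)$ for some $M$.

Conversely, suppose that $\mu$ has a $(k,s)$-flat part. Then the mean distance to the circle has infimum zero over some $\F(k,s,M)$. By compactness, some $\nu\in\F(k,s,M)$ is carried by the circle. By (\ref{oberlin}) its flat must be the plane of the circle. The circle is covered by $O(1/\varepsilon)$ ellipses of area $O(\varepsilon^3)$, so $s\le1/3$.

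Thus $\fl(\mu)=d/6$. At this law the posterior is robust and consistent for $d\le5$, and neither for $d\ge7$.

\section{Proofs of the results of Section \ref{sec:criteria}}\label{sec:proofs}

We first recall the latent structure of the model; see \cite{Ferguson,Antoniak,Lo}. Given $G$, draw $\theta_1,\ldots,\theta_n$ independently from $G$, and draw $x_i$ from $\Nor_{\theta_i}$. Under the prior the $\theta_i$ can be generated as follows. Draw a partition $\Cl$ of $\{1,\ldots,n\}$ into \emph{clusters} with probability $\prod_{C\in\Cl}a(|C|-1)!/a^{(n)}$, where $a^{(n)}=a(a+1)\cdots(a+n-1)$. Then draw independent $\theta_C\sim H$ and put $\theta_i=\theta_C$ for $i\in C$.

Let $D_n(x)$ be the prior expectation of $\prod_i\varphi_{\theta_i}(x_i)$, and put $Z(x_A):=\int\prod_{i\in A}\varphi_\theta(x_i)\,H(d\theta)$. Let $\Pi_x$ be the posterior law of all latent variables and $\ex_x$ its expectation. Under $\Pi_x$ the clusters and their parameters have the law
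\begin{equation}\label{weight}
 \frac1{a^{(n)}D_n(x)}\prod_{C\in\Cl}\Big(a\,(|C|-1)!\prod_{i\in C}\varphi_{\theta_C}(x_i)\,H(d\theta_C)\Big).
\end{equation}
Given $G$, the $\theta_i$ are independent with laws $\varphi_\theta(x_i)G(d\theta)/p_G(x_i)$. Given the $\theta_i$, the law of $G$ is $\mathrm{DP}(aH+\sum_i\delta_{\theta_i})$. In particular, for bounded measurable $g$,
\begin{equation}\label{Gclose}
 \int g\,dG-\frac1n\sum_ig(\theta_i)\longrightarrow0\quad\mbox{in $L^2(\Pi_x)$, uniformly in $x$.}
\end{equation}
Write $Pf:=\int f\,dP$. By (\ref{Gclose}), stability at $\mu$ follows if, whenever $\widehat\mu_n\to\mu$ and $f$ is bounded and Lipschitz,
\begin{equation}\label{goal}
 \frac1n\sum_i\big(\Nor_{\theta_i}f-f(x_i)\big)\longrightarrow0\quad\mbox{in $\Pi_x$-probability.}
\end{equation}

\begin{lemma}\label{lem:low}
For all $\varepsilon,R>0$ there is an $\eta\in(0,1)$ such that, for all $n$ and $x$,
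$$
 \Pi_x\big[\#\{i:\ |x_i|\le R,\ \varphi_{\theta_i}(x_i)\le\eta\}\ge\varepsilon n\big]\le2^{-n}.
$$
\end{lemma}

\begin{proof}
Let $A\subset\{i:|x_i|\le R\}$ have size $m\ge\varepsilon n$. The posterior probability that $\varphi_{\theta_i}(x_i)\le\eta$ for all $i\in A$ is at most $\eta^mD_{n-m}(x_{A^c})/D_n(x)$, with $D_0:=1$. The partitions having $A$ as a cluster give
$$
 D_n(x)\ge D_{n-m}(x_{A^c})\,\frac{a(m-1)!}{(a+n)^m}\,Z(x_A)\ge c^nD_{n-m}(x_{A^c}),
$$
where $c>0$ depends only on $R$ and the prior. Here we used that $m!/(a+n)^m\ge e^{-a-n}$ and that $H$ charges a compact set. Summing over $A$ gives the bound $(2\eta^\varepsilon/c)^n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iso}}

Let $\widehat\mu_n\to\mu$, let $f$ be bounded and Lipschitz, and put $u_i:=1/p_G(x_i)$. The idea is that a posterior draw nearly satisfies Lindsay's gradient condition \cite{Lindsay} for the nonparametric maximum likelihood estimator.

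\emph{Step 1.} For $\theta\in\supp H$, $t\in(0,1)$ and $R>0$ we claim that
\begin{equation}\label{gradient}
 \Big(\frac1n\sum_i\log\big(1-t+t\,u_i\varphi_\theta(x_i)\mathbf 1_{\{|x_i|<R\}}\big)\Big)^+\longrightarrow0\quad\mbox{in $\Pi_x$-probability.}
\end{equation}
Let $\varepsilon\in(0,1)$. Let $G'\sim\mathrm{DP}(\varepsilon aH)$ and $W\sim\mathrm{Beta}(\varepsilon a,a)$ be independent of each other and of $G$. Under the prior, $(1-W)G+WG'\sim\mathrm{DP}((1+\varepsilon)aH)$. Replacing $a$ by $(1+\varepsilon)a$ multiplies the probability of each partition, and hence $D_n(x)$, by at most $(1+\varepsilon)^n$. Therefore
$$
 \ex_x\prod_i\big(1-W+Wu_i\,p_{G'}(x_i)\big)\le(1+\varepsilon)^n .
$$
With a positive probability that does not depend on $n$, we have $|W-t|\le\varepsilon t(1-t)$ and $p_{G'}\ge(1-\varepsilon)\varphi_\theta$ on $B_R$. On this event each factor is at least $(1-\varepsilon)^2$ times the argument of the logarithm in (\ref{gradient}). Since $\varepsilon$ is arbitrary, Markov's inequality gives the claim.

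\emph{Step 2.} For $\chi\in C_c(\Theta)$ we claim that
\begin{equation}\label{wide}
 \frac1n\sum_i\chi(\theta_i)\big(\Nor_{\theta_i}f-f(x_i)\big)\longrightarrow0\quad\mbox{in $\Pi_x$-probability.}
\end{equation}
Conditional independence given $G$ shows that, for $g\in C_c(\R^d\times\Theta)$,
\begin{equation}\label{selfc}
 \frac1n\sum_i\Big(g(x_i,\theta_i)-u_i\int g(x_i,\theta)\varphi_\theta(x_i)\,G(d\theta)\Big)\longrightarrow0\quad\mbox{in $\Pi_x$-probability.}
\end{equation}
Suppose that (\ref{wide}) fails. By a diagonal argument we can pick realizations along a subsequence for which the average in (\ref{wide}) stays away from zero, while (\ref{Gclose}), (\ref{gradient}) and (\ref{selfc}) hold as ordinary limits for countable dense sets of compactly supported test functions and of triples $(\theta,t,R)$. Along a further subsequence, $G\to G_\infty$ vaguely, the empirical measure of the $(x_i,\theta_i)$ converges vaguely to some $\pi$, and that of the $(x_i,u_i)$ converges weakly on $\R^d\times[0,\infty]$ to some $\pi'$. By (\ref{Gclose}) and tightness of $(\widehat\mu_n)$, the second marginal of $\pi$ is $G_\infty$.

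Lower semicontinuity in (\ref{gradient}), followed by $R\to\infty$, gives
$$
 \int\log\big(1-t+tu\varphi_\theta(y)\big)\,\pi'(dy,du)\le0 .
$$
So $u<\infty$ almost everywhere. Put $\lambda(dy):=\int u\,\pi'(dy,du)$. Dividing by $t$ and letting $t\downarrow0$ yields $\int\varphi_\theta\,d\lambda\le1$. By Fatou's lemma this extends to all $\theta\in\supp H$. Thus the convolution of $\lambda$ with $\Nor_{(0,\Lambda_j)}$ has a density bounded by one. Since $\Lambda_j^{-1}\to0$ by (a) and (b), we get $\lambda(dy)\le dy$.

The subtracted terms in (\ref{selfc}) are bounded by $\|g\|_\infty$, and $\int g(\cdot,\theta)\varphi_\theta(\cdot)\,G(d\theta)$ converges uniformly. Hence
$$
 \pi(dy,d\theta)=\varphi_\theta(y)\,\lambda(dy)\,G_\infty(d\theta)\le\varphi_\theta(y)\,dy\,G_\infty(d\theta).
$$
Both sides have total mass $G_\infty(\Theta)$, so they are equal. The average in (\ref{wide}) therefore tends to $\int\chi(\theta)(\Nor_\theta f-f(y))\,d\pi=0$, a contradiction.

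\emph{Step 3.} Given $\varepsilon>0$, choose $R$ with $\widehat\mu_n(B_R)\ge1-\varepsilon$ for all $n$, and choose $\eta$ by Lemma \ref{lem:low}. If $\theta\in\supp H$, $|y|\le R$ and $\varphi_\theta(y)>\eta$, then (a) gives
$$
 \eta<\|\Lambda\|^{d/2}\exp\big(-c\|\Lambda\|\,|y-\xi|^2\big).
$$
So $\|\Lambda\|$ is bounded below and $|y-\xi|$ is bounded. Moreover $|y-\xi|$ and $\|\Sigma\|$ tend to zero as $\|\Lambda\|\to\infty$. Hence $|\Nor_\theta f-f(y)|\le\varepsilon$ unless $\theta$ lies in a certain compact set. Apply (\ref{wide}) with $0\le\chi\le1$ and $\chi=1$ on this set. The remaining part of the average in (\ref{goal}) has modulus at most $\varepsilon+4\varepsilon\|f\|_\infty$ with probability tending to one. This proves (\ref{goal}).\qed

\subsection{Two properties of base measures of Wishart type}

From now on $H$ is of Wishart type. After a change of units we may assume $\Psi\succeq I$. Put
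$$
 b=b(\theta):=\tr(\Psi(\xi)\Lambda)\ge\|\Lambda\|,\qquad Q_\theta(y):=(y-\xi)^\top\Lambda(y-\xi),
$$
and, for a set $A$ of indices, $\Psi_A(\xi):=\Psi(\xi)+\sum_{i\in A}(x_i-\xi)(x_i-\xi)^\top$. Under $H$ the variable $b$ is $\chi^2_{\kappa d}$-distributed.

By (\ref{weight}), given $\Cl$ and $\xi_C$, the matrix $\Lambda_C$ is Wishart with $\kappa+|C|$ degrees of freedom and scale matrix $\Psi_C(\xi_C)^{-1}$. So, whatever the data,
\begin{equation}\label{UC}
 U_C:=\frac1{|C|}\Big(b(\theta_C)+\sum_{i\in C}Q_{\theta_C}(x_i)\Big)\quad\mbox{satisfies}\quad\ex_x[U_C\,|\,\Cl]\le d(\kappa+1).
\end{equation}

Next let $|A|=m$, let $x_i\in B_R$ for $i\in A$, and let $y$ be one of these points. Then
\begin{equation}\label{Zlow}
 Z(x_A)\ge c_R\,m^{-(\kappa+1)d/2}\Big(c_0\,m^{d/2}\det\Psi_A(y)^{-1/2}\Big)^m,
\end{equation}
where $c_R>0$, and $c_0>0$ depends only on $d$ and $\kappa$. To see this, let $w$ be the density of $\xi$ and integrate out $\Lambda$:
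$$
 Z(x_A)=\pi^{-md/2}\,\frac{\Gamma_d((\kappa+m)/2)}{\Gamma_d(\kappa/2)}\int\frac{\det\Psi(\xi)^{\kappa/2}}{\det\Psi_A(\xi)^{(\kappa+m)/2}}\,w(\xi)\,d\xi .
$$
The factor in front is at least $(cm^{d/2})^m$. Restrict the integral to $|\xi-y|\le\varepsilon_Rm^{-1/2}$, with $\varepsilon_R\le1$ so small that $\Psi(\xi)\preceq2\Psi(y)$ there. On this ball $\Psi_A(\xi)\preceq4\Psi_A(y)$. Since also $\det\Psi_A(y)=O(m^d)$, (\ref{Zlow}) follows. If the points lie in a $k$-flat, then $\det\Psi_A(y)=O(m^k)$, and so
\begin{equation}\label{Zflat}
 Z(x_A)\ge(c_R'\,m^{\beta_k})^m\quad\mbox{for all }m\ge1 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}\,(i)}

The case $d=1$ is contained in Theorem \ref{thm:iso}. Let $d\ge2$ and $\widehat\mu_n\to\mu$. Write $C(i)$ for the cluster containing $i$.

\begin{lemma}\label{lem:small}
The fraction of indices $i$ with $|C(i)|\le\log^2n$ tends to zero in $\Pi_x$-probability.
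\end{lemma}

\begin{proof}
Put $L_n:=\log^{3d}n$. Call a cluster \emph{tame} if $|C|$, $|\xi_C|$, $\|\Lambda_C\|$, $\|\Sigma_C\|$ and $\max_{j\in C}|x_j|$ are all at most $L_n$. By tightness, Lemma \ref{lem:low} and (\ref{UC}), it suffices to count, for fixed $R$ and $\eta$, the indices with
$$
 |C(i)|\le\log^2n,\qquad|x_i|\le R,\qquad\varphi_{\theta_i}(x_i)>\eta,\qquad U_{C(i)}\le\log n .
$$
For such an index $\|\Lambda_i\|\le\log^3n$, $\det\Lambda_i>\eta^2$, and $Q_{\theta_i}(x_j)\le\log^3n$ for all $j\in C(i)$. So $C(i)$ is tame for large $n$.

Divide the set of parameters of tame clusters into $L_n^{O(1)}$ cells such that $\log\varphi_\theta(y)$ oscillates by at most $1/L_n$ on each cell, for every $y\in B_{L_n}$. Consider ordered pairs $(C,C')$ of distinct tame clusters with the same size $m$ and with parameters in the same cell. Merge them into one cluster with parameter $\theta_C$. The weight (\ref{weight}) before merging, integrated over $\theta_{C'}$ in the cell, is at most $ea\,((m-1)!)^2/(2m-1)!$ times the weight after merging. A given cluster arises from at most $\binom{2m}m$ pairs. The product of these two numbers is $2ea/m$, and there are at most $n$ clusters. So the expected number of pairs is at most $2ean$.

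By the Cauchy--Schwarz inequality over sizes and cells, the number of tame clusters has second moment at most $nL_n^{O(1)}$. Each of them has at most $L_n$ elements, and the claim follows.
\end{proof}

For a cluster $C$ with parameter $\theta$ and a decomposition of $C$ into nonempty sets $A_0,\ldots,A_J$ with $J\ge1$, put
$$
 \Delta:=\frac{a^J\prod_{j=0}^J(|A_j|-1)!}{(|C|-1)!}\prod_{j=1}^J\frac{Z(x_{A_j})}{\prod_{i\in A_j}\varphi_\theta(x_i)} .
$$
This is the factor by which (\ref{weight}) changes when $C$ is split, $A_0$ keeps $\theta$, and the new parameters are integrated out. For fixed $J$, the expected sum of $\Delta$ over all clusters and decompositions is therefore the expected number of ordered $(J+1)$-tuples of distinct clusters. This is at most $n^{J+1}$. Call $(C,\theta)$ \emph{splittable} if $\Delta\ge n^{2J+1}$ for some $J$ and some decomposition. Markov's inequality gives
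\begin{equation}\label{nosplit}
 \Pi_x[\mbox{some cluster is splittable}]\le\sum_{J\ge1}n^{-J}\longrightarrow0 .
\end{equation}
Let $\nu_C$ be the empirical measure of $(x_i)_{i\in C}$. The next lemma is deterministic.

\begin{lemma}\label{lem:split}
Consider a sequence of pairs $(C,\theta)$, indexed by $n\to\infty$, that are not splittable. Suppose that $m:=|C|>\log^2n$, $U_C\le U$ and $\|\Sigma\|\ge l^2$ for constants $U,l>0$, and that $\nu_C\to\nu$ in $\M(\R^d)$. Then $\nu$ dominates a positive multiple of an element of $\F(k,s_k,M)$, for some $1\le k\le d$ and some $M$.
\end{lemma}

\begin{proof}
We pass to subsequences freely. Write $\Sigma=\sum_j\sigma_j^2e_je_j^\top$ with $\sigma_1\ge\dots\ge\sigma_d$. Assume that the orthonormal vectors $e_j$ converge and that the $\sigma_j$ converge in $[0,\infty]$. Let $k\ge1$ be the number of $\sigma_j$ with nonzero limit, and put $\beta:=\beta_k$.

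Choose $R$ with $\nu(|y|<R)>1/2$. The set $C':=\{i\in C:|x_i|<R,\ Q_\theta(x_i)\le4U\}$ eventually has at least $m/4$ elements. For $i\in C'$ put
$$
 z_i:=\big(\sigma_j^{-1}e_j^\top(x_i-\xi)\big)_{j\le k}\in\R^k .
$$
These vectors are bounded. So we may assume that $m^{-1}\sum_{i\in C'}\delta_{(x_i,z_i)}$ converges. The first marginal of the limit is at most $\nu$. The second marginal $\zeta$ has mass at least $1/4$. If $\sigma_1$ stays bounded, the first marginal is the image of $\zeta$ under an injective affine map. If $\sigma_1\to\infty$, then $\zeta$ is carried by a bounded part of a hyperplane of $\R^k$.

Suppose that the assertion is false. Then in both cases, for every $L>0$, no nonzero measure $\zeta'\le\zeta$ satisfies
\begin{equation}\label{rest}
 \zeta'(E)^{1+\beta}\le L\vol_k(E)\quad\mbox{for all ellipsoids }E\subset\R^k .
\end{equation}

\emph{Step 1: choice of the pieces.} Fix $L$. Choose closed ellipsoids $E_1,E_2,\ldots$ successively so that, with $D_j:=E_j\setminus\bigcup_{j'<j}E_{j'}$ and $p_j:=\zeta(D_j)$,
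\begin{equation}\label{greedy}
 p_j^{1+\beta}>L\vol_k(E_j).
\end{equation}
At each step take $p_j$ at least half as large as the supremum of its admissible values. Either the procedure stops or $p_j\to0$. In both cases the restriction of $\zeta$ to the complement of all the $E_j$ satisfies (\ref{rest}), and so it vanishes. Hence $p_1+\dots+p_J>1/8$ for some $J$. After dilating $E_1,\ldots,E_J$ slightly, these strict inequalities persist and the boundaries are $\zeta$-null.

Fix one index $i_0\in C$. Put $A_j:=\{i\in C'\setminus\{i_0\}:z_i\in D_j\}$ for $1\le j\le J$, and let $A_0$ be the rest of $C$. With $m_j:=|A_j|$ we have $m_j/m\to p_j$ for $j\ge1$.

\emph{Step 2: the gain from splitting.} Below, $c$ and $K$ denote positive constants that may depend on $R$, $U$ and the prior but not on $L$. Let $j\ge1$, and let $y$ be one of the points $x_i$, $i\in A_j$. Let $V_j$ be the matrix for which $E_j$ is a translate of $\{z:z^\top V_j^{-1}z\le1\}$. With $w_i:=\Lambda^{1/2}(x_i-y)$ we have
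$$
 \Lambda^{1/2}\Psi_{A_j}(y)\Lambda^{1/2}\preceq K\Lambda+\sum_{i\in A_j}w_iw_i^\top .
$$
Express the right-hand side in the basis $e_1,\ldots,e_d$. The first $k$ eigenvalues of $\Lambda$ are bounded, and the first $k$ coordinates of $w_i$ form a vector in $E_j-E_j$. So the upper left $k\times k$ block is eventually $\preceq5m_jV_j$. The lower right block is $\preceq KmI$, because $\|\Lambda\|\le Um$ and $|w_i|^2\le16U$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Therefore
$$
 \det\Lambda\cdot\det\Psi_{A_j}(y)\le K\,m_j^k\,m^{d-k}\vol_k(E_j)^2 .
$$
Together with (\ref{Zlow}) and $\varphi_\theta\le(\det\Lambda)^{1/2}$, this gives
$$
 \frac{Z(x_{A_j})}{\prod_{i\in A_j}\varphi_\theta(x_i)}\ge e^{-o(m)}\Big(\frac{c\,(m_j/m)^\beta}{\vol_k(E_j)}\Big)^{m_j}.
$$
The first factor in $\Delta$ is at least $e^{-o(m)}\prod_{j=0}^J(m_j/m)^{m_j}$, and $(m_0/m)^{m_0}\ge e^{-m}$. So (\ref{greedy}) yields $\Delta\ge e^{-m-o(m)}(cL)^{m/8}$ whenever $cL\ge1$. Take $L:=e^{24}/c$. Then eventually $\Delta\ge e^m\ge n^{2J+1}$, so $(C,\theta)$ is splittable. This is a contradiction.
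\end{proof}

We can now prove (i). Let $\iota$ be a uniform random index, independent of everything else. We claim that $\|\Sigma_\iota\|\to0$ in probability.

If not, then by (\ref{UC}), (\ref{nosplit}) and Lemma \ref{lem:small} there are $l,U>0$ such that the events
$$
 \Omega_n:=\{\|\Sigma_\iota\|\ge l^2,\ U_{C(\iota)}\le U,\ |C(\iota)|>\log^2n,\ C(\iota)\mbox{ is not splittable}\}
$$
have probabilities bounded away from zero along a subsequence. The random measure $\nu_{C(\iota)}$ has mean $\widehat\mu_n$, so its laws are tight. Along a further subsequence its laws restricted to $\Omega_n$ converge to a nonzero measure $\varpi$ on $\M(\R^d)$ with $\int\nu\,\varpi(d\nu)\le\mu$.

Every point of $\supp\varpi$ is a limit of values taken on the $\Omega_n$. By Lemma \ref{lem:split} it lies in one of the countably many sets
$$
 \big\{\nu:\ \nu\ge\lambda/M\mbox{ for some }\lambda\in\overline{\rm co}\,\F(k,s_k,M)\big\},\qquad1\le k\le d,\ M\in\N .
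$$
One of these sets has positive $\varpi$-measure. It is closed and convex, so it contains the barycenter of $\varpi$ conditioned on it. Hence $\mu$ has a $(k,s_k)$-flat part. If $k<d$, then $\fl(\mu)\ge1$. If $k=d$, then $s_k=1$ and this part has a bounded density, so $\fl(\mu)=(d+1)/2$ by Section \ref{sec:dens}. Both contradict the assumption, which proves the claim.

By (\ref{UC}), $Q_{\theta_\iota}(x_\iota)$ has bounded expectation. So $|x_\iota-\xi_\iota|^2\le\|\Sigma_\iota\|\,Q_{\theta_\iota}(x_\iota)\to0$ in probability as well, and (\ref{goal}) follows.\qed

\subsection{Proof of Theorem \ref{thm:main}\,(ii) and (iii)}

We need three estimates. The first disposes of the sum over partitions.

\begin{lemma}\label{lem:upper}
Let $g_1,\ldots,g_n:\Theta\to[0,\infty)$ be measurable, and suppose that
\begin{equation}\label{gen}
 \sum_i\log\Big(1+\frac mn\,g_i(\theta)\Big)\le Km+\frac{b(\theta)}4\quad\mbox{for all }\theta\in\Theta,\ 1\le m\le n .
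\end{equation}
Then the prior expectation of $\prod_ig_i(\theta_i)$ is at most $(2^{\kappa d/2}e^{K+1})^n$.
\end{lemma}

\begin{proof}
Expanding $\prod_i(1+mg_i/n)$ gives $\sum_{|C|=m}\prod_{i\in C}g_i\le(n/m)^me^{Km+b/4}$. Since $\int e^{b/4}dH=2^{\kappa d/2}$, it follows that
$$
 \sum_{|C|=m}a(m-1)!\int\prod_{i\in C}g_i\,dH\le\frac am\big(2^{\kappa d/2}e^Kn\big)^m .
$$
Now sum over partitions, dropping the requirement that the clusters be disjoint. The expectation is at most
$$
 \frac{(2^{\kappa d/2}e^Kn)^n}{a^{(n)}}\sum_{J\ge1}\frac1{J!}\sum_{m_1+\dots+m_J=n}\ \prod_{j=1}^J\frac a{m_j}.
$$
The double sum is the coefficient $a^{(n)}/n!$ of $z^n$ in $(1-z)^{-a}$, and $n^n/n!\le e^n$.
\end{proof}

The second estimate concerns a normal density on a $k$-flat $F$ with $0\le k\le d-1$. On $F$ we can write $\varphi_\theta=q\,\varphi^F_\theta$. Here $\varphi_\theta^F$ is the conditional normal density on $F$, equal to $1$ if $k=0$, and the number $q$ is a value of the marginal density orthogonal to $F$. The eigenvalues of the covariance of this marginal are at least $1/b$. If $\sigma^2$ is the largest of them, then $q\le b^{\beta_k-1/2}\sigma^{-1}\exp(-\dist(\xi,F)^2/(2\sigma^2))$. Hence
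\begin{equation}\label{q}
 q\le b^{\beta_k},\qquad\mbox{and}\qquad q\le b^{\beta_k-1/2}/\delta\quad\mbox{if }\dist(\xi,F)\ge\delta .
\end{equation}
For $k=0$ the second bound also holds if $\|\Sigma\|\ge\delta^2$.

Now let $k\ge1$ and $s>s_k$, and let $\nu$ be a measure on $F$ of mass at most $M$ that satisfies (\ref{oberlin}). Let $v\le\|\Sigma\|^{k/2}$ be the square root of the determinant of the covariance of $\varphi^F_\theta$. Using either the total mass or the ellipsoidal level sets, we find $\int(\varphi_\theta^F)^{s_k}d\nu\le K_0\min\{v^{-s_k},v^{s-s_k}\}$ with $K_0=K_0(d,k,s,M)$. Thus
\begin{equation}\label{frac}
 \int\varphi_\theta^{s_k}\,d\nu\le K_0\,q^{s_k}\min\big\{1,\|\Sigma\|^{k(s-s_k)/2}\big\}.
\end{equation}

The third estimate is the relative deviation inequality of Vapnik and Chervonenkis; see \cite[Section 5.1]{BBL}. For a VC class of sets, such as ellipsoids or slabs, there is a constant $K'$ with the following property. For any law $P$, an i.i.d.\ sample of size $n\ge2$ satisfies, with probability at least $1-1/n$,
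\begin{equation}\label{VC}
 \#\{i:X_i\in A\}\le2nP(A)+K'\log n\quad\mbox{for all $A$ in the class.}
\end{equation}
Apply this to the level sets of $y\mapsto\log(1+z\varphi_\theta(y))$, where $0\le z\le Tm/n$ for a constant $T$. This gives
\begin{equation}\label{emp}
 \sum_i\log(1+z\varphi_\theta(X_i))\le2n\int\log(1+z\varphi_\theta)\,dP+o(1)\,(m+b),
\end{equation}
uniformly in $z$, $m$ and $\theta$. Indeed, the remainder is at most $K'\log n\cdot\log(1+Tmb^{d/2}/n)$. We then use the inequality $\log(1+u)\le u^r/r$, valid for $0<r\le1$, with $r=2/(d+2)$, for which $(mb^{d/2})^r\le m+b$. The same bound holds for sums restricted to the observations carrying a given label.

\begin{proposition}\label{prop:neg}
Let $1\le k\le d-1$, $s>s_k$, $M\ge1$ and $\tau\in(0,1]$. Put $f(y):=\min\{1,\dist(y,B_M)\}$. There is a $\gamma>0$, depending only on these numbers and the prior, with the following property.

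Let $\nu=\frac1N\sum_{j=1}^N\nu_j$, where $\tau N\in\N$. For $j\le\tau N$ let $\nu_j\in\F(k,s,M)$ with flat $F_j$. For $j>\tau N$ let $\nu_j=\delta_{y_j}$ and $F_j=\{y_j\}$. Suppose that no $d+1$ of the $F_j$ have a common point. Then
$$
 \Pi_X[P_Gf\ge\nu f+\gamma]\longrightarrow1\quad\mbox{in $\pr^\nu$-probability.}
$$
\end{proposition}

\begin{proof}
Call a constant \emph{uniform} if it depends only on $k$, $s$, $M$ and the prior. Generate $X_i$ from $\nu_{J_i}$ with i.i.d.\ uniformly distributed labels $J_i$, and put $n_0:=n/N$. For $j\le\tau N$ put $\beta(j):=\beta_k$ and $\omega_j:=1$. For $j>\tau N$ put $\beta(j):=d/2$ and $\omega_j:=\det\Psi(y_j)^{1/2}$.

A sum of squared distances to flats attains its infimum. So for all small $\delta>0$, each point is at distance less than $\delta$ from at most $d$ of the $F_j$. Take $\delta$ also so small that $\det\Psi(y_j)\le2\det\Psi(\xi)$ whenever $|\xi-y_j|<\delta$. Let $T_1,T_2\ge1$, and define $l>0$ by $T_1^{s_k}l^{k(s-s_k)}=1$. Put
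$$
 t_j(\theta):=\begin{cases}T_1&\mbox{if $j\le\tau N$ and $\|\Sigma\|<l^2$},\\
 T_2&\mbox{if $j>\tau N$ and $\max\{|\xi-y_j|,\|\Sigma\|^{1/2}\}\ge\delta$},\\
 1&\mbox{otherwise.}\end{cases}
$$
We will show that, with probability tending to one,
\begin{equation}\label{tilt}
 \ex_X\prod_it_{J_i}(\theta_i)\le K_1^n
\end{equation}
for a uniform constant $K_1\ge1$. In particular, $K_1$ depends on none of $N$, $\delta$, $T_1$, $T_2$.

\emph{Step 1: the numerator.} Put $r_j:=n_0^{1+\beta(j)}/(n\omega_j)$ and $g_i(\theta):=t_{J_i}(\theta)\varphi_\theta(X_i)/r_{J_i}$. We verify (\ref{gen}). By (\ref{emp}), with probability tending to one its left-hand side is at most $2\sum_jI_j+o(1)(m+b)$, where
$$
 I_j:=n_0\int\log\Big(1+\frac{m\,t_j\omega_j\varphi_\theta}{n_0^{1+\beta(j)}}\Big)\,d\nu_j\le\frac{(m\,t_j\omega_j)^r}{r}\int\varphi_\theta^r\,d\nu_j,\qquad r:=\frac1{1+\beta(j)} .
$$
Note that the powers of $n_0$ cancel and that $\beta(j)r=1-r$.

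Call $j$ \emph{active} if $\dist(\xi,F_j)<\delta$ and, in case $j>\tau N$, also $\|\Sigma\|<\delta^2$. For active $j$ we have $I_j\le K_2m^rb^{1-r}$ with a uniform constant $K_2$. For $j\le\tau N$ this follows from (\ref{q}), (\ref{frac}) and the choice of $l$. For $j>\tau N$ it follows from $t_j=1$ and
$$
 \omega_j\varphi_\theta(y_j)\le\big(2\det(\Psi(\xi)\Lambda)\big)^{1/2}\le\sqrt2\,b^{d/2}.
$$
At most $d$ indices are active. By Young's inequality they contribute at most $K_3m+b/16$ to $\sum_jI_j$, with $K_3$ uniform.

For inactive $j$, the second bound in (\ref{q}) gives $I_j=O((m+b)^{1-r/2})$. The inequality $\log(1+u)\le u$ also gives $I_j=O(mb^{d/2}n^{-1/2})$. The implied constants need not be uniform, but they do not depend on $n$, $m$ or $\theta$. Use the first bound when $m+b$ is large and the second otherwise. This shows that $\sup_{m,\theta}I_j/(m+b)\to0$ as $n\to\infty$, the supremum being taken over the inactive case.

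So for large $n$, (\ref{gen}) holds with the uniform constant $K=2K_3+1$.

\emph{Step 2: the denominator.} A partition with cluster sizes $n_j$ has prior probability at least
\begin{equation}\label{part}
 c_a^n\prod_j(n_j/n)^{n_j},
\end{equation}
where $c_a>0$ depends only on $a$. This follows from $(n_j-1)!\ge(n_j/(2e))^{n_j}$ and $a^{(n)}\le((1+a)n)^n$. Take the partition by labels. With probability tending to one, all its clusters have at least $n_0/2$ elements. Apply (\ref{Zflat}) for $j\le\tau N$. For $j>\tau N$ apply (\ref{Zlow}), in which $\Psi_A(y_j)=\Psi(y_j)$ and the prefactor is $e^{-o(n)}$. We obtain $D_n(X)\ge c^n\prod_ir_{J_i}$ with a uniform $c>0$. Together with Step 1 and Lemma \ref{lem:upper}, this proves (\ref{tilt}).

\emph{Step 3: conclusion.} Take $T_1:=(2K_1)^{2/\tau}$, which fixes $l$. Given $\varepsilon>0$, take $T_2:=(2K_1)^{1/\varepsilon}$. By (\ref{tilt}) and Markov's inequality, with posterior probability at least $1-2^{1-n}$ the first case in the definition of $t_j$ occurs for at most $\tau n/2$ indices and the second for at most $\varepsilon n$.

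So with probability tending to one, at least $\tau n/3$ indices have $J_i\le\tau N$ and $\|\Sigma_i\|\ge l^2$. For these, $\Nor_{\theta_i}f\ge c_1$, where $c_1>0$ is the probability that a standard normal variable exceeds $(M+1)/l$ in modulus. On the other hand, $f(X_i)=0$ whenever $J_i\le\tau N$. Among the indices with $J_i>\tau N$, all but $\varepsilon n$ satisfy $|\Nor_{\theta_i}f-f(X_i)|\le(1+\sqrt d)\delta$. Hence
$$
 \frac1n\sum_i\Nor_{\theta_i}f\ge\widehat\mu_nf+c_1\tau/3-\varepsilon-(1+\sqrt d)\delta .
$$
Choose $\varepsilon$ and $\delta$ small. The law of large numbers and (\ref{Gclose}) give the assertion with $\gamma:=c_1\tau/4$.
\end{proof}

Part (iii) of Theorem \ref{thm:main} is the case $N=\tau=1$.

For part (ii), write $\mu=\tau\lambda+(1-\tau)\mu'$ with rational $\tau\in(0,1)$, $\mu'\in\M(\R^d)$ and $\lambda\in\overline{\rm co}\,\F(k,s,M-1)$, where $k\le d-1$ and $s>s_k$. Approximate $\lambda$ by equally weighted averages of elements of $\F(k,s,M-1)$, and $\mu'$ by equally weighted averages of Dirac measures. Repeating terms gives a common denominator $N$.

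Now translate each of the $N$ terms by its own small vector. For almost all choices, no $d+1$ of the flats meet. Indeed, each flat lies in a hyperplane $\{y:v_j^\top y=c_j\}$, and $d+1$ such hyperplanes meet only if $(c_j)$ lies in a proper subspace of $\R^{d+1}$.

So every neighborhood of $\mu$ contains a law $\nu$ as in Proposition \ref{prop:neg}, always with the same $f$ and $\gamma$. If the neighborhood is small, then under $\pr^\nu$ the posterior lies with probability tending to one in
$$
 \Big\{T\in\M(\M(\R^d)):\ \int Pf\,T(dP)\ge\mu f+\gamma/2\Big\}.
$$
This closed set has positive distance from $\delta_\mu$. Every neighborhood of $\mu$ also contains a discrete law $\nu'$. By part (i) and Section \ref{sec:small}, $\widehat T_n\to\delta_{\nu'}$ in $\pr^{\nu'}$-probability. Thus for large $n$ the laws of $\widehat T_n$ under $\pr^\nu$ and $\pr^{\nu'}$ are separated by a Prohorov distance that does not shrink with the neighborhood. This excludes asymptotic robustness at $\mu$.\qed

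\subsection{Proof of Theorem \ref{thm:round}}

Write $h=h_n$, and let $p_0$ be the density of $\mu$.

(i) We follow the proof of Proposition \ref{prop:neg} with $k=d-1$, $s=1$, $s_k=2/3$ and $n_0:=nh$. The law of $X_i$ is $h\sum_{j\in\mathbb Z}\nu_j$, where $\nu_j$ is a measure on the hyperplane $F_j$ with first coordinate $jh$. The mass and the density of $\nu_j$ are bounded by a constant $M$ that depends only on $p_0$.

Let $T\ge1$ and define $l$ by $T^{2/3}l^{k/3}=1$. Put $t(\theta):=T$ if $\|\Sigma\|<l^2$, and $t(\theta):=1$ otherwise. Let
$$
 r_n:=n_0^{3/2}/n=(nh^3)^{1/2}\to\infty,\qquad g_i(\theta):=t(\theta)\varphi_\theta(X_i)/r_n .
$$
By (\ref{emp}), with probability tending to one the left-hand side of (\ref{gen}) is at most $2\sum_jI_j+o(1)(m+b)$, where $I_j:=n_0\int\log(1+mt\varphi_\theta/n_0^{3/2})\,d\nu_j$.

For the two hyperplanes adjacent to $\xi$, (\ref{q}) and (\ref{frac}) give $I_j\le\frac32K_0m^{2/3}b^{1/3}$. For the others, let $q_j$ be the first marginal density of $\Nor_\theta$ at $jh$. By unimodality these $q_j$ sum to at most $1/h$. So their $I_j$ sum to at most
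$$
 mTMn_0^{-1/2}/h=mTM/r_n=o(m).
$$
Hence (\ref{gen}) holds for large $n$ with a constant $K$ that does not depend on $T$ or $(h_n)$.

The partition by hyperplanes has $O(1/h)$ clusters, of sizes $n_j$ say. By (\ref{part}), (\ref{Zflat}) and convexity of $u\log u$,
$$
 D_n(X)\ge(c/n)^n\prod_jn_j^{3n_j/2}\ge(c'r_n)^n .
$$
Lemma \ref{lem:upper} now gives $\ex_X\prod_it(\theta_i)\le K_1^n$, with $K_1\ge1$ independent of $T$. Take $T:=(2K_1)^2$. With posterior probability at least $1-2^{-n}$, at least half of the indices have $\|\Sigma_i\|\ge l^2$. For these, $\Nor_{\theta_i}(\R^d\setminus B_R)$ is bounded below by a positive constant depending only on $R/l$. The claim follows from (\ref{Gclose}).

(ii) We use Schwartz's theorem \cite{Schwartz} in its exponential form; see \cite[Chapter 6]{GvdV}. If $p_0$ is in the Kullback--Leibler support of the prior and $\mathcal U$ is a weak neighborhood of $\mu$, then for some $c>0$, almost surely for large $n$,
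\begin{equation}\label{schwartz}
 \Pi_Y[P_G\notin\mathcal U]\le e^{-cn}.
\end{equation}
To check the hypothesis, let $p_{G_0}:=(1-\eta)\,p_0*\varphi_{(0,\sigma^{-2}I)}+\eta\,\varphi_{(0,I)}$. Bounded convergence gives $\limsup_{\sigma\to0}\int p_0\log(p_0/p_{G_0})\le-\log(1-\eta)$. For $G$ in a weak neighborhood of $G_0$ we have $p_G\ge(1-\eta)p_{G_0}$ on $\supp\mu$. This neighborhood has positive prior probability because $H$ has full support.

By (\ref{VC}), with probability tending to one every slab of half-width $2n^{-1/3}$ contains at most $Kn^{2/3}$ of the $Y_i$, for a constant $K$. For large $n$, every slab of half-width $n^{-1/3}$ then contains at most $Kn^{2/3}$ of the $X_i$. We work on this event and let $x$ stand for either data set.

If $|C|\ge2Kn^{2/3}$, half of the points of $C$ are at distance at least $n^{-1/3}$ from any given hyperplane. If $|C|<2Kn^{2/3}$, we use $\Psi\succeq I$. In both cases $\Psi_C(\xi)\succeq c'|C|n^{-2/3}I$ for all $\xi$. The conditional Wishart law of $\Lambda_C$ therefore gives $\ex_x\|\Lambda_i\|=O(n^{2/3})$, uniformly in $i$. Moreover,
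$$
 |Q_{\theta_i}(X_i)-Q_{\theta_i}(Y_i)|\le2h\,\|\Lambda_i\|^{1/2}Q_{\theta_i}(x_i)^{1/2}+h^2\|\Lambda_i\| .
$$
Put $S:=\sum_i\log(\varphi_{\theta_i}(X_i)/\varphi_{\theta_i}(Y_i))$. By (\ref{UC}), the Cauchy--Schwarz inequality and $hn^{1/3}\to0$, we get $\ex_x|S|=o(n)$ for both data sets.

The density of $\Pi_X$ with respect to $\Pi_Y$ is proportional to $e^S$. So the two Kullback--Leibler divergences between these laws sum to $\ex_XS-\ex_YS=o(n)$. The data processing inequality and (\ref{schwartz}) now give
$$
 \Pi_X[P_G\notin\mathcal U]\le\frac{\mathrm{KL}(\Pi_X\|\Pi_Y)+\log2}{cn}\longrightarrow0 .
$$
Since $\mathcal U$ was arbitrary, this proves (ii).\qed

\end{document}
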